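\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cM}{\mathcal M}

\begin{document}

\title{Maximal switchability without centralization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}

We study continuous time Hopfield-like networks with a fixed sigmoid and a prescribed interaction graph. Such networks are known to generate arbitrary dynamics, and to be switchable by one hub, when the graph is centralized. We prove that centralization is unnecessary. Take any sufficiently large connected graph with reciprocal edges, or any strongly connected digraph whose diameter is small compared with its size, and choose any node as the controller. For an open set of parameters, a change in the decay rate of this node drives the network through any prescribed one-parameter family of diffeomorphisms. These are realized, to any accuracy, as return maps on an attracting invariant manifold. Doubling the decay rate leaves a single globally attracting rest point. If a reciprocal graph contains a long path, every vector field is realized as well. In particular, a nearest neighbour chain is maximally flexible and maximally switchable.

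\section{Introduction}

Gene regulatory and neural circuits are often modelled by networks of simple saturating units. The wiring of such a circuit is usually better known than the strengths of its interactions. It is therefore natural to ask what the wiring alone permits: which attractors can occur, and through which nodes can the network be switched between them?

Positive answers have been obtained for graphs that suit the purpose. Fully connected networks approximate arbitrary trajectories on finite time intervals \cite{FN} and realize all structurally stable dynamics \cite{Vak}. Networks with low-rank weight matrices have similar properties \cite{Beiran,NLG}. Building on \cite{VR}, Vakulenko, Morozov and Radulescu \cite{VMR} gave a topological condition, under which $n$ hubs act on many satellites and the satellites act back on the hubs. They showed that such centralized networks realize a dense set of $n$-dimensional vector fields, a property called maximal flexibility. They also showed that the response time of one hub can switch the network from a global rest point to any finite combination of structurally stable attractors, a property called maximal switchability. This supported the view, suggested by simulations \cite{PM}, that switchability is an advantage of centralization. All these constructions place a perceptron in a feedback loop. The degrees of the nodes then grow with the required accuracy.

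Sparse graphs, in contrast, are best known for the restrictions they impose. Bounded trajectories of a cooperative chain converge \cite{Smillie}, and a ring obeys a Poincar\'e--Bendixson theorem \cite{MPS}. Recent numerical work on discrete time networks relates computational ability to short cycles \cite{TS}. We know of no earlier universality theorem for the model of \cite{VMR} on a general prescribed graph, or on a graph of bounded degree.

In this paper we replace centrality by a much weaker property, the length of a sequence of nested strongly connected subnetworks containing the controller. This length is large at every node of a large connected graph with reciprocal edges. It is also large at every node of a strongly connected digraph, unless some edge lies only on cycles that visit a fixed fraction of all nodes.

Our first result says that this property makes the network switchable in a strong sense. The controller turns a complicated attractor on and off, and it also moves the network along any prescribed family of dynamical systems, realized as return maps.

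Our second result realizes arbitrary vector fields, with rest points and without any cross-section, under a further condition that holds for a chain. Thus the flexibility and switchability of \cite{VMR}, in the sense of locally attracting manifolds, hold with every node having at most two neighbours.

Our third result shows that size and strong connectivity are not enough. Arbitrary vector fields cannot be realized with a bounded number of cycles.

Several methods are borrowed. Realization of jets on center manifolds follows the approach of \cite{P1,FM}, and nilpotent singularities were used to produce chaos in diffusive networks in \cite{NPQT}. Universality of return maps and the use of H\'enon-like maps follow Turaev \cite{Tur}; see \cite{MT} for recent results. One step is an ensemble controllability argument of the kind found in \cite{AS}. The idea of letting one signal perform many operations in turn appears, with external modulation, in \cite{Stelzer}. Our graph lemma is a rooted relative of the directed star-comb lemmas \cite{Reich,HH}, and we prove it directly.

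\section{Problem statement and main assumptions}

Let $G=(V,E)$ be a digraph with $N$ nodes and no loops. Fix a node $c$, the \emph{controller}. As in \cite{VMR}, we consider
\begin{equation}\label{net}
\dot u_i=\sigma\Big(\sum_{j}W_{ij}u_j-h_i\Big)-\xi_i\lambda_iu_i,\qquad i\in V,
\end{equation}
where $\lambda_i>0$, $\xi_c=\xi$ is the control parameter, and $\xi_i=1$ for $i\ne c$.

\medskip\noindent
{\bf Assumption 1.} {\em $W_{ij}=0$ unless $(j,i)\in E$. In particular, no node acts on itself.}

\medskip\noindent
{\bf Assumption 2.} {\em The function $\sigma$ is fixed and $C^\infty$, with $\sigma'>0$, $\sigma(-\infty)=0$, $\sigma(+\infty)=1$ and $\sigma'(\pm\infty)=0$.}

\medskip
Both examples of sigmoids given in \cite{VMR} satisfy Assumption 2.

A \emph{nest of depth $k$} at $c$ is a sequence
\[
\{c\}=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_k\subset V
\]
in which each $V_j$ induces a strongly connected subgraph. The \emph{level} of $v\in V_k$ is the least $j$ with $v\in V_j$. Let $d(G,c)$ be the largest depth of a nest at $c$. Let $d^+(G,c)$ be the largest $k$ for which there are a nest at $c$ and a directed path in it, starting at $c$, along which the level never decreases and takes $k+1$ values.

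We call $G$ \emph{reciprocal} if $(i,j)\in E$ implies $(j,i)\in E$. The weights $W_{ij}$ and $W_{ji}$ remain independent. For a connected reciprocal graph we can add one node at a time. Hence $d(G,c)=N-1$, and $d^+(G,c)$ is at least the length of the longest path starting at $c$.

Now let $G$ be strongly connected, and suppose that every edge lies on a cycle with at most $L$ nodes. We can enlarge $V_j$ by such a cycle through an edge leaving $V_j$. Since $L=\operatorname{diam}G+1$ is always admissible,
\begin{equation}\label{diam}
d(G,c)\ge\frac{N-1}{L-1},\qquad d(G,c)\ge\frac{N-1}{\operatorname{diam}G}\qquad\text{for every }c.
\end{equation}
A directed ring has $d(G,c)=1$.

\section{Outline of main results}

If $d(G,c)$ is large, the network can follow any family of return maps as $\xi$ varies near $1$. If $d^+(G,c)$ is large, it can realize any vector field. In both cases it has a global rest point for $\xi\ge2$.

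The proof has three parts. In Section \ref{sec:eq} we encode the prescribed dynamics in one scalar differential equation of high order. In Section \ref{sec:circ} we realize this equation on each of four graphs: a chain, a fan, a reversed fan and a star. In Section \ref{sec:proof} we show that every deep nest contains a copy of one of these graphs, with some edges replaced by paths. We then choose the amplitudes of the nodes so that suppressing the controller saturates a node on every feedback loop.

\section{Realization of prescribed dynamics}

\subsection{Invariant manifolds}

A \emph{system} is a smooth vector field $X_\mu(x)$ on a Euclidean space, depending smoothly on $\mu\in[0,1]$. Its flow is denoted by $S^t$. A closed manifold is compact and without boundary, and may be disconnected. A closed invariant $C^2$ submanifold $\cM$ is \emph{normally attracting} if, for some $t>0$ and at all points of $\cM$,
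\[
\|dS^t|_{\mathcal N}\|\cdot\max\big(1,\|(dS^t|_{T\cM})^{-1}\|\big)^2<1 .
\]
Here $\mathcal N$ is the quotient normal bundle. Such a manifold attracts a neighbourhood of itself. Under $C^3$-small perturbations it persists, remains normally attracting, and varies continuously in the $C^2$ topology \cite{F71,HPS}. The same holds for diffeomorphisms.

A \emph{target} $\cU$ is an open set of continuous paths $\mu\mapsto Y_\mu$ of $C^1$ vector fields on a closed manifold $\cM$, invariant under multiplication by positive constants. A system \emph{carries} $\cU$ if there are $C^2$ embeddings $\iota_\mu$ of $\cM$, continuous in $\mu$, onto normally attracting invariant manifolds of $X_\mu$, such that the path $\iota_\mu^*X_\mu$ lies in $\cU$. This property is unaffected by changes of coordinates and of the unit of time. It also survives three standard operations.

\begin{lemma}\label{ops}
Suppose that $X$ carries $\cU$. Then so do the following systems.

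{\bf (a)} Every system sufficiently $C^3$-close to $X$ on a sufficiently large compact set.

{\bf (b)} The system $\dot x=f(x,w,\mu,\kappa)$, $\kappa^p\dot w=g(x,w,\mu,\kappa)$ for small $\kappa>0$, where $p\in\{1,2\}$ and $f,g$ are smooth. We assume that, for $\kappa=0$, there is a smooth graph $w=w(x,\mu)$ on which $g=0$, $f=X$, and all eigenvalues of $\partial_wg$ have negative real parts.

{\bf (c)} The system $\dot x=X_\mu(x)$, $\dot w_l=-\lambda_lw_l+g_l(x)$, for any finite number of smooth functions $g_l$ and any $\lambda_l\ge\Lambda$. The bound $\Lambda$ depends only on the flow on the invariant manifolds and is uniform for systems near $X$.
\end{lemma}

\begin{proof}
Part (a) is the persistence theorem. In (b), Fenichel's theorem \cite{F79} gives a locally invariant graph over any compact region, of any finite smoothness. The field on it tends to $X$ with its derivatives, and the transverse contraction rate is of order $\kappa^{-p}$. Apply (a) inside this graph. In (c), lift each invariant manifold by
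\[
w_l=\int_0^\infty e^{-\lambda_lt}g_l(S^{-t}x)\,dt .
\]
The lift is invariant. It is $C^2$ and normally attracting once $\Lambda$ exceeds a fixed multiple of the exponential growth rate of $dS^{-t}$ on the manifold.
\end{proof}

We shall apply these operations finitely many times in succession. Each small parameter is chosen after all preceding ones have been fixed.

\subsection{Circuits}

Fix $z_0$ with $\sigma(z_0)>1/2$ and $\sigma''(z_0)\ne0$. Put
\[
\varphi(z)=\frac{\sigma(z_0+z)-\sigma(z_0)}{\sigma'(z_0)},\qquad
\varphi_\beta(z)=\frac{\varphi(\beta z)}{\beta}=z+\varphi_2\beta z^2+O(\beta^2),
\]
where $\varphi_2\ne0$. The function $\varphi_\beta(z)$ is smooth in $(\beta,z)\in\R^2$, and $\varphi_0(z)=z$. A \emph{circuit} on a graph is a system
\begin{equation}\label{circ}
\dot x_i=\lambda_i\Big(-x_i+\varphi_{\beta_i}\Big(\sum_jw_{ij}x_j+b_i\Big)\Big)+\delta_{ic}\,\theta\mu,\qquad \lambda_i>0,
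\end{equation}
whose weights are supported on the edges. We call $\beta_i$ the \emph{amplitude} of node $i$. The node is \emph{linear} if $\beta_i=0$, and we require the controller to be linear. By Lemma \ref{ops}(a) we may always assume $\theta\neq0$.

To turn a circuit into a network, give every linear node a small nonzero amplitude, with $\theta\beta_c<0$, and set
\begin{equation}\label{conv}
\lambda_iu_i=\sigma(z_0)+\sigma'(z_0)\beta_ix_i,\qquad
\xi=1+\rho\mu,\qquad
\rho=-\frac{\theta\beta_c\,\sigma'(z_0)}{\lambda_c\,\sigma(z_0)}>0 .
\end{equation}
Choose $W,h$ so that the argument of $\sigma$ in \eqref{net} equals $z_0+\beta_i(\sum_jw_{ij}x_j+b_i)$. Then \eqref{net} becomes \eqref{circ}, with the extra term $-\rho\mu\lambda_cx_c$ in the equation of the controller. This term tends to zero with $\beta_c$. So the network carries any given target carried by the circuit, provided the new amplitudes are small enough.

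\section{Main results}

\begin{theorem}[Maximal switchability]\label{T1}
Let $F_\mu$, $\mu\in[0,1]$, be a smooth family of diffeomorphisms of a closed manifold $M$, and let $\epsilon>0$. There is $k$ with the following property. Whenever $d(G,c)\ge k$, there are $\rho\in(0,1)$ and a nonempty open set of parameters $(W,h,\lambda)$ satisfying Assumption 1 for which:

{\bf (i)} for every $\xi\ge2$, network \eqref{net} has a globally attracting rest point;

{\bf (ii)} for $\xi=1+\rho\mu$, the network has a normally attracting invariant manifold $\cM_\mu$, depending continuously on $\mu\in[0,1]$. The flow on $\cM_\mu$ has a global cross-section diffeomorphic to $M$, whose first return map is $\epsilon$-close to $F_\mu$ in the $C^1$ topology.
\end{theorem}

\begin{theorem}[Maximal flexibility]\label{T2}
Let $Q$ be a smooth vector field on a closed manifold $M$, and let $\epsilon>0$. There is $k$ with the following property. Whenever $d^+(G,c)\ge k$, there are $\rho\in(0,1)$ and a nonempty open set of parameters satisfying Assumption 1 for which {\bf (i)} holds together with:

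{\bf (ii$'$)} for every $\xi\in[1,1+\rho]$, the network has a normally attracting invariant manifold diffeomorphic to $M$. The vector field on it, multiplied by a positive constant, is $\epsilon$-close to $Q$ in the $C^1$ topology.
\end{theorem}

Since the sets of parameters are open, every edge of $G$ may be given a nonzero weight. The estimates of Section 2 yield the following.

\begin{corollary}
The conclusion of Theorem \ref{T1} holds for every choice of the controller in every sufficiently large connected reciprocal graph, and in every strongly connected digraph with $N/\operatorname{diam}G$ sufficiently large. The conclusion of Theorem \ref{T2} holds for every choice of the controller in every connected reciprocal graph containing a sufficiently long path. This includes all sufficiently large connected reciprocal graphs with a given bound on the degrees.
\end{corollary}

To compare with \cite{VMR}, take finitely many vector fields on the ball $B^n$ with structurally stable attractors. Smooth them if necessary, extend each to a sphere, and let $M$ be the disjoint union of these spheres. Theorem \ref{T2} then gives coexisting local attractors, orbitally equivalent to the prescribed ones, on an interval of values of $\xi$. For large $\xi$ it gives a global rest point. This is the conclusion of the maximal switchability theorem of \cite{VMR}. In the same way, Theorem \ref{T1} gives the suspensions of all structurally stable attractors of diffeomorphisms.

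Some condition on the graph is needed. In a ring with nonzero weights, every $\omega$-limit set without rest points is a periodic orbit \cite{MPS}. Thus Theorem \ref{T1} fails for rings, for instance when $F_\mu$ is a hyperbolic automorphism of the torus. For vector fields there is a wider obstruction.

\begin{theorem}\label{T3}
For every $p$ there are $M$, $Q$ and $\epsilon$ such that no network whose graph has at most $p$ simple directed cycles satisfies {\bf (ii$'$)}, however many nodes it has.
\end{theorem}

\section{Two universal classes of equations}\label{sec:eq}

Write $D=d/dt$. Let $J$ be the shift matrix, so that $(Jz)_k=z_{k+1}$ and the last component of $Jz$ is zero. We use the equations
\begin{equation}\label{scalar}
y^{(m)}=P(y,\dot y,\dots,y^{(m-1)})+\theta\mu,
\end{equation}
with $P$ a polynomial, and their special case, the Li\'enard equations
\begin{equation}\label{lien}
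y^{(m)}=\sum_{k=1}^mD^{m-k}f_k(y)+\theta\mu .
\end{equation}
Equation \eqref{lien} is equivalent to $\dot x=Jx+f(x_1)+\theta\mu e_m$, where $y=x_1$.

\begin{lemma}\label{Lflow}
Given $Q$ and $\epsilon$, some equation \eqref{scalar} with $\theta=0$ has an invariant manifold as in {\bf (ii$'$)}.
\end{lemma}

\begin{proof}
Let $m=2\dim M+1$. By Takens' theorem \cite[Theorem 3]{Takens}, for a generic pair consisting of a vector field $Q$ and a function $y$, the map $(y,Qy,\dots,Q^{m-1}y)$ embeds $M$ in $\R^m$. After a small change of $Q$ we may therefore assume that $M\subset\R^m$, and that $Q$ is the restriction of a smooth field $Jz+P_0(z)e_m$.

We make $M$ attracting by the Gramian feedback of \cite{Cheng}. Let $\Psi_t$ be the linearized flow on $\mathcal N$, and let $b$ be the class of $e_m$ in $\mathcal N$. A linear scalar equation with an additive input is controllable on every time interval, and so is any quotient of it. Hence, for any $\alpha>0$,
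\[
\Gamma(q)=\int_0^1e^{-2\alpha t}\,\big(\Psi_t^{-1}b(S^tq)\big)\big(\Psi_t^{-1}b(S^tq)\big)^Tdt
\]
is positive definite and smooth in $q\in M$. Choose a smooth $P$ with $P=P_0$ and $dP=dP_0-b^T\Gamma^{-1}$ on $M$. This is possible because $b^T\Gamma^{-1}$ is a covector that vanishes on $TM$.

Along an orbit, write the old normal equation as $\dot\nu=A\nu$. The new one is $\dot\nu=(A-bb^T\Gamma^{-1})\nu$. Differentiating the integral gives
\[
\dot\Gamma\ge A\Gamma+\Gamma A^T+2\alpha\Gamma-bb^T,
\]
and therefore $D(\nu^T\Gamma^{-1}\nu)\le-2\alpha\,\nu^T\Gamma^{-1}\nu$. The flow on $M$ has not changed, so $M$ is normally attracting for large $\alpha$. Finally, approximate $P$ by a polynomial.
\end{proof}

\begin{lemma}\label{Lmap}
Given $F_\mu$ and $\epsilon$, some equation \eqref{lien} with polynomial $f_k$ has invariant manifolds as in {\bf (ii)}.
\end{lemma}

\begin{proof}
The idea is to use $y$ as a clock. While $y$ rises through an interval, the functions $f_k(y)$ act as controls on the other variables. The descent through this interval is so fast that they have almost no effect.

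\emph{Step 1: a map of Euclidean space.} Embed $M$ in $\R^d$ and let $\pi$ be a tubular retraction onto it. Take smooth maps $f_\mu,g_\mu:\R^d\to\R^d$ equal to $F_\mu\circ\pi$ and $F_\mu^{-1}\circ\pi$ near $M$. On $\R^n$, with $n=2d$, put
\[
H_\mu(p,q)=\big(q,\ f_\mu(q)+\delta(g_\mu(q)-p)\big).
\]
The manifold $M_\mu=\{(F_\mu^{-1}q,q):q\in M\}$ is invariant and carries $F_\mu$, whatever $\delta$ is. For $\delta=0$, the square of $H_\mu$ maps a neighbourhood of $M_\mu$ into $M_\mu$. So for small $\delta>0$ the normal contraction is as strong as we wish. Fix such a $\delta$. The map $H_\mu$ is a linear map of positive determinant followed by a shear. It is thus a composition of time-one maps of smooth vector fields depending on $\mu$.

\emph{Step 2: a control problem.} For $\zeta\in\R^n$ consider
\begin{equation}\label{control}
\frac{d\zeta}{dy}=\frac{J\zeta+\mu e_n+v(y)}{\zeta_1+a(y)},\qquad 0\le y\le L,
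\end{equation}
where $L$ and the piecewise constant controls $a(y)\in\R$, $v(y)\in\R^n$ are free but independent of $\mu$. The \emph{passage map} $\zeta(0)\mapsto\zeta(L)$ is considered only where the denominator stays positive.

Call a field $Z(\zeta,\mu)$ \emph{attainable} if each of its time-$t$ maps, $t\ge0$, is a $C^\infty$ limit of passage maps on every compact set of points $(\zeta,\mu)$ where it is defined. Passage maps can be concatenated. Hence attainability is preserved by positive multiples, by limits, and by sums, the last by the Lie--Trotter formula. It is also preserved by conjugation with the flow of a complete field $Z$ such that both $Z$ and $-Z$ are attainable. We claim that every smooth field is attainable.

Taking $v=0$, $L=at$ and $a\to\infty$ shows that $J\zeta+\mu e_n$ is attainable. Taking $v=Kv_0$, $L=t/K$ and $K\to\infty$ shows the same for $v_0/(\zeta_1+a)$ on $\{\zeta_1>-a\}$. Expansion in powers of $1/a$ shows that linear combinations of the functions $1/(\zeta_1+a)$, with $a$ large, approximate every polynomial in $\zeta_1$ on a given interval. So $g(\zeta_1)v$ is attainable for every smooth $g$ and every $v\in\R^n$.

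Choose $v$ so that the companion matrix $A=J+ve_1^T$ has eigenvalues $\pm i,\dots,\pm di$. The field $Z=A\zeta+\mu e_n$ is attainable and its flow is periodic, so $-Z$ is attainable too. Let $\ell_t(\zeta,\mu)$ be the first component of this flow. By conjugation, all fields $g(\ell_t)v$ are attainable. The derivatives of $\ell_t$ at $t=0$, of orders $0,\dots,n$, are obtained from $\zeta_1,\dots,\zeta_n,\mu$ by an invertible triangular transformation. Thus the $\ell_t$ span all linear forms, and every field $B\zeta+\mu b$ is attainable.

Conjugating by the flows of these linear fields, we obtain $g(\ell\cdot\zeta+r\mu)v$ for all $\ell\ne0$ and $r\in\R$. Powers of such forms span the polynomials in $(\zeta,\mu)$. The claim follows.

\emph{Step 3: closing the orbit.} For a large $\omega$ consider
\[
\begin{array}{lll}
\dot y=\zeta_1,&\dot\zeta=J\zeta+\mu e_n-ye_1,& y<0,\\
\dot y=\zeta_1-\omega+a(y),&\dot\zeta=J\zeta+\mu e_n+v(y),&0\le y\le L,\\
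\dot y=\zeta_1,&\dot\zeta=J\zeta+\mu e_n-(y-L)e_1,&y>L.
\end{array}
\]
This has the form \eqref{lien}, with $m=n+1$ and piecewise smooth $f_k$. Start at $y=0$, $\zeta=\omega e_1+\tilde\zeta$, with $\tilde\zeta$ in a compact set. Since $Je_1=0$, the ascent to $y=L$ acts on $\tilde\zeta$ as the passage map $\Pi_\mu$ of \eqref{control}.

The linear system in the first line has, for $\mu=0$, the periodic orbit $y=\omega\sin t$, $\zeta=\omega\cos t\,e_1$. Divide $y,\zeta,\mu$ by $\omega$. We see that, as $\omega\to\infty$, the maps describing the flights above $y=L$ and below $y=0$ converge to their linearizations along this orbit. During the descent from $L$ to $0$ we have $\dot y=-2\omega+O(1)$ and $\dot\zeta=O(1)$, so the descent map tends to the identity. Thus the return map converges in $C^\infty$ on compact sets to $R_\mu\circ\Pi_\mu$, where
\[
R_\mu\tilde\zeta=R\tilde\zeta+\mu r .
\]
Here $R$ is the linearized return map of the periodic orbit, so $\det R>0$. Neither $R$ nor $r$ depends on $L$ or on the controls.

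By Steps 1 and 2, choose the controls so that $\Pi_\mu$ is close to $R_\mu^{-1}\circ H_\mu$ near $M_\mu$. Then take $\omega$ large and mollify the $f_k$. All levels of discontinuity are crossed transversally, with $\dot y$ of the same sign on both sides. Using $y$ as the independent variable near them, we see that mollification changes the return map arbitrarily little in $C^\infty$.

The return map is now close to $H_\mu$ and has an invariant manifold near $M_\mu$. The orbits through it form the required manifold $\cM_\mu$, which is normally attracting by the choice of $\delta$. Finally, approximate the $f_k$ by polynomials.
\end{proof}

A continuous family of closed submanifolds over $[0,1]$ can be parametrized by one manifold, using tubular neighbourhoods. The conditions on the flow in (ii) and (ii$'$) are open and independent of the unit of time. Each of them therefore defines a target $\cU$, carried by an equation \eqref{lien} and \eqref{scalar} respectively. From now on this target is fixed.

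\section{Four universal circuits}\label{sec:circ}

We use four graphs on the nodes $0,1,\dots,k$, each with controller $0$.
\begin{itemize}
\item The \emph{chain} has edges $j-1\rightleftarrows j$.
\item The \emph{fan} has edges $j-1\to j$ and $j\to0$.
\item The \emph{reversed fan} has edges $j\to j-1$ and $0\to j$.
\item The \emph{star} has edges $0\rightleftarrows j$.
\end{itemize}

\subsection{Reduction to a nilpotent singularity}

The \emph{weight} of a monomial $y^{(\alpha_1)}\cdots y^{(\alpha_d)}$ is $\alpha_1+\dots+\alpha_d$. Suppose that an equation $y^{(n)}=P+\theta\mu$ carries $\cU$. By Lemma \ref{ops}(b), so does
\[
(1+\kappa D)^{m-n}y^{(n)}=P+\theta\mu
\]
for any $m>n$ and small $\kappa$. We may therefore assume that every monomial of $P$ in \eqref{scalar} has weight less than $m$. Let $d_0\ge1$ bound the degree of $P$, and put $K=md_0+1$. Let $\mathcal P_d$ be the space of homogeneous differential polynomials in $y$ of degree $d$, modulo monomials of weight at least $m$. Power series in $D$ act on $\mathcal P_d$, and $D^m$ acts as zero.

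Let $A$ be a matrix with one Jordan block of size $m$ at zero, whose other eigenvalues have negative real parts. Write the spectral projection onto the center space as $z=\pi x\in\R^m$, with $\pi A=J\pi$. On the center space identify $z_k$ with $y^{(k-1)}$. For a vector $b$ and a linear form $\ell$, define polynomials $q_b,r_\ell$ of degree less than $m$ by
\[
q_b(s)=\sum_{k=1}^m(\pi b)_ks^{m-k},\qquad \ell x=r_\ell(D)y\ \text{ on the center space.}
\]

\begin{lemma}\label{Ljet}
Let $b_0,b_i$ be vectors and $\ell_i$ linear forms. Suppose that $q_{b_0}(0)\ne0$ and that, for each $0\le d\le K$, the elements $q_{b_i}(D)\big(r_{\ell_i}(D)y\big)^d$ span $\mathcal P_d$. Then, for some polynomials $g_i$ and some $\theta'$, the system
\[
\dot x=Ax+\sum_ib_i\,g_i(\ell_ix)+\theta'\mu\,b_0
\]
carries $\cU$.
\end{lemma}

\begin{proof}
Let $p$ be the vector of coefficients of the $g_i$, taken of degree at most $K$, and put $\nu=\theta'\mu$. For small $(p,\nu)$ there is a local center manifold of any prescribed finite smoothness in all variables \cite{Carr}. We may take it to be the center space when $(p,\nu)=0$. The function $y=z_1$ and its first $m-1$ time derivatives are coordinates on it. The reduced system is thus $y^{(m)}=F(y,\dots,y^{(m-1)};p,\nu)$, with $F(\cdot\,;0,0)=0$.

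A perturbation $\dot z=Jz+Z$ gives $y^{(m)}=\sum_kD^{m-k}Z_k$. Hence, to first order in $(p,\nu)$,
\[
F=\sum_iq_{b_i}(D)\,g_i\big(r_{\ell_i}(D)y\big)+\nu\,q_{b_0}(0),
\]
where derivatives of $y$ of order at least $m$ are set to zero. By hypothesis, the map sending $p$ to the Taylor coefficients of $F(\cdot\,;p,0)$ of degree at most $K$ and weight less than $m$ is a submersion at $p=0$. So these coefficients can be given any sufficiently small values, with $p$ small.

Put $y(t)=\delta Y(\eta t)$, where $\eta=\delta^{d_0}$. This multiplies the coefficient of a monomial of degree $d$ and weight $w$ by $\delta^{d-1}\eta^{w-m}$. Choose $p=p(\delta)$ so that, after rescaling, the coefficients just mentioned equal those of $P$. This is possible with $p(\delta)\to0$, because $\delta^{1-d}\eta^{m-w}\le\delta$ for $d\le d_0$ and $w<m$.

A monomial with $w\ge m$ has $d\ge2$, so its rescaled coefficient tends to zero. The rescaled Taylor remainder is $O(\delta^{K}\eta^{-m})=O(\delta)$ in $C^3$ on compact sets. With $\theta'=\theta\delta\eta^m/q_{b_0}(0)$, the rescaled equation therefore converges to \eqref{scalar}, and it carries $\cU$ for small $\delta$. In the original time, the rates along its invariant manifolds are $O(\eta)$, while the contraction rate transverse to the center manifold is bounded below. So these manifolds are normally attracting in the full system.
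\end{proof}

\begin{lemma}\label{Lspan}
Let $e\in\{0,1\}$. There are $r\ge m$ and $\tau_1,\dots,\tau_r>0$ such that, with $H_j(s)=\prod_{l\le j}(1+\tau_ls)^{-1}$, the elements $H_j(D)^e\big(H_j(D)y\big)^d$, $1\le j\le r$, span $\mathcal P_d$ for each $d\le K$.
\end{lemma}

\begin{proof}
The case $d=0$ is clear. For $d\ge1$, the correspondence $s_1^{\alpha_1}\cdots s_d^{\alpha_d}\mapsto y^{(\alpha_1)}\cdots y^{(\alpha_d)}$ identifies $\mathcal P_d$ with the algebra of symmetric polynomials in $s_1,\dots,s_d$, modulo terms of degree at least $m$. Let $p_k$ be the power sums. Then $D$ acts as multiplication by $p_1$. If $H(s)=\exp\sum_{k=1}^{m-1}t_ks^k$ modulo $s^m$, the element $H(D)^e(H(D)y)^d$ corresponds to
\[
\exp\sum_{k=1}^{m-1}t_k\,(p_k+e\,p_1^k).
\]
The elements $p_k+ep_1^k$ generate the algebra. The exponential is polynomial in $t$, and its derivatives at $t=0$ are all their products. So its values on any nonempty open set of vectors $t$ span the algebra.

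Appending $m-1$ factors to a given $H_j$ adds $(-1)^k\sum_l\tau_l^k/k$ to $t_k$. By the Vandermonde determinant, the vectors $t$ obtained in this way fill a set with nonempty interior. We can thus enlarge the span whenever it is proper. Repeat this for each $d$.
\end{proof}

\subsection{The fan and the chain}

\begin{lemma}\label{Lfan}
If an equation \eqref{scalar} carries $\cU$, so does a circuit on a fan.
\end{lemma}

\begin{proof}
Take $\tau_j$ from Lemma \ref{Lspan} with $e=0$, and consider
\begin{equation}\label{idealfan}
\dot x_0=-\lambda x_0+\sum_{j=1}^rg_j(x_j)+\theta'\mu,\qquad \tau_j\dot x_j=x_{j-1}-x_j .
\end{equation}
For $g_j(x)=a_jx$, the characteristic polynomial is $\big(s+\lambda-\sum_ja_jH_j(s)\big)\prod_j(s+1/\tau_j)$. By choosing $a_j$ and $\lambda>0$, we can make it any monic polynomial of degree $r+1$ whose coefficient of $s^r$ exceeds $\sum_j1/\tau_j$. Choose $s^m(s+\Lambda)^{r+1-m}$ with $\Lambda$ large.

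On the center space $x_j=H_j(D)x_0$. So there is a single Jordan block at zero, and we may take $y=x_0$ there. A left null vector whose $0$-th component vanishes is zero, as one sees from columns $r,r-1,\dots,1$ in turn. Hence $q_{e_0}(0)\ne0$, and $q_{e_0}(D)$ is invertible on $\mathcal P_d$. Lemma \ref{Ljet} now shows that \eqref{idealfan} carries $\cU$ for some polynomials $g_j$ of degree at most $K$.

To produce the $g_j$, insert after each node $j\ge1$ a string of $K$ fast nodes of amplitude $\beta$, each reading its predecessor. In the limit of Lemma \ref{ops}(b), their values are the iterates $\varphi_\beta^{\circ l}(x_j)$. The next slow node reads the last of them, which tends to $x_j$ as $\beta\to0$.

Let $T_\beta g=g\circ\varphi_\beta$. The operator $(T_\beta-1)/\beta$ preserves smoothness in $(x,\beta)$ and reduces to $\varphi_2x^2\partial_x$ at $\beta=0$. Therefore
\[
\beta^{-l}(T_\beta-1)^l\,x\longrightarrow\varphi_2^l\,l!\,x^{l+1}
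\]
with all derivatives, on compact sets. So each $g_j$ is a limit of affine combinations of $x_j$ and its iterates. Node $0$ forms these combinations through the edges leading to it. Apply Lemma \ref{ops}(a) and then (b).
\end{proof}

\begin{lemma}\label{Lchain}
If an equation \eqref{scalar} carries $\cU$, so does a tridiagonal system
\begin{equation}\label{tri}
\dot x_i=g_i(x_i)+a_ix_{i-1}+a_i'x_{i+1}+\delta_{i1}\theta'\mu
\end{equation}
in which each $g_i$ is a polynomial of degree two and each $a_i$, $i\ge2$, is nonzero.
\end{lemma}

\begin{proof}
\emph{Step 1: polynomials of any degree.} Call a tridiagonal matrix irreducible if all entries next to the diagonal are nonzero. Let $B$ be an irreducible nilpotent tridiagonal matrix of size $m$. One example is the image of $\left(\begin{smallmatrix}1&1\\-1&-1\end{smallmatrix}\right)$ in the $m$-dimensional irreducible representation of $\mathfrak{sl}_2$. The characteristic polynomials of the leading blocks satisfy
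\[
\chi_j=(s-B_{jj})\chi_{j-1}-B_{j,j-1}B_{j-1,j}\,\chi_{j-2}.
\]
Keep $\chi_{m-1}$, perturb $\chi_m$, and run Euclid's algorithm. This gives a smooth local right inverse of the map $B\mapsto\chi_m$ on tridiagonal matrices.

Take $\tau_j$ from Lemma \ref{Lspan} with $e=1$. Add $\kappa x_{m+1}$ to the last equation of $\dot x=Bx$, and append
\[
\tau_j\dot x_{m+j}=x_{m+j-1}-x_{m+j}+\kappa x_{m+j+1},\qquad 1\le j\le r,\qquad x_{m+r+1}=0 .
\]
At $\kappa=0$ the spectrum consists of that of $B$ and the numbers $-1/\tau_j$. By the implicit function theorem, for small $\kappa\neq0$ we can adjust $B$ so that zero remains an eigenvalue of multiplicity $m$. The resulting matrix $A$ is irreducible tridiagonal, so it has a single Jordan block at zero.

The null vector of $B$ has nonzero last component, so we may take $y=x_m$ on the center space. Write $x_i=R_i(D)y$ there. Then $R_{m+j}=H_j+O(\kappa)$ modulo $s^m$. The column $R=(R_i)$ and the row $q=(q_{e_i})$ satisfy
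\[
(s-A)R\equiv0,\qquad q\,(s-A)\equiv0\pmod{s^m}.
\]
Choose an invertible diagonal matrix $\Delta$ with $\Delta A$ symmetric. Then $(\Delta R)^T$ satisfies the same relation as $q$. By the three-term recurrence, a solution of this relation is determined by its first component. Also $R_1(0)\ne0$ and $q(0)\ne0$. Hence
\[
q_{e_i}(s)\equiv u(s)\,\Delta_iR_i(s),\qquad u(0)\ne0 .
\]
In particular $q_{e_1}(0)\ne0$. For small $\kappa$ the elements $R_{m+j}(D)(R_{m+j}(D)y)^d$ span $\mathcal P_d$, and $u(D)$ is invertible on $\mathcal P_d$. Lemma \ref{Ljet} gives a system \eqref{tri} with polynomial $g_i$ that carries $\cU$.

\emph{Step 2: lowering the degree.} Consider one unit $\dot x=f(x)+I_-+I_+$, where $I_-$ and $I_+$ are its inputs from the left and the right. For the first unit, $I_-=\theta'\mu$. After a small perturbation, $f$ has degree exactly $2d-1$ with $d\ge2$. Take the polynomial part of the square root of $\pm2\int f$. This gives
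\[
f=\varsigma\,gg'+h,\qquad \varsigma=\pm1,\qquad \deg g,\ \deg h\le d .
\]
Put $(m_1,m_2)=(\frac12,\frac12)$ if $\varsigma=1$, and $(m_1,m_2)=(1,-2)$ if $\varsigma=-1$. In both cases $m_1+m_2=\varsigma$ and $\gamma:=1/m_1+1/m_2>0$. Replace the unit by two adjacent units,
\begin{align*}
m_1\dot v&=\kappa^{-2}(w-v)+\kappa^{-1}g(v)+\varsigma\,(h(v)+I_-),\\
m_2\dot w&=\kappa^{-2}(v-w)-\kappa^{-1}g(w)+\varsigma\,I_+ .
\end{align*}
The left neighbour now reads $v$ and the right neighbour reads $w$. In the coordinates $x=\varsigma(m_1v+m_2w)$ and $z=(v-w)/\kappa$, we have $v,w=x+O(\kappa)$ and
\[
\dot x=\varsigma g'(x)z+h(x)+I_-+I_++O(\kappa),\qquad \kappa^2\dot z=\gamma\,(g(x)-z)+O(\kappa).
\]
The remainders are smooth in $\kappa$, so Lemma \ref{ops}(b) applies. One unit of degree $2d-1$ has been replaced by two of degree at most $d$. Repeating this, we reach degree two. A last small perturbation makes the required coefficients nonzero.
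\end{proof}

\subsection{The reversed fan and the star}

\begin{lemma}\label{Lstar}
If an equation \eqref{lien} with polynomial $f_k$ carries $\cU$, so do a circuit on a reversed fan and a circuit on a star.
\end{lemma}

\begin{proof}
\emph{Reversed fan.} With $y=x_1$ and $x_{m+1}=0$, the system
\[
\dot x_k=-x_k+x_{k+1}+g_k(y)+\delta_{k1}\theta\mu,\qquad 1\le k\le m,
\]
is equivalent to $(D+1)^my=\sum_k(D+1)^{m-k}g_k(y)+\theta\mu$. For suitable polynomials $g_k$, this is the given equation. We take $y$ as the controller. It remains to insert, before each $x_k$, a string of fast nodes computing $z\mapsto z+g_k(y)$ from $z=x_{k+1}$. Each fast node can apply a map $z\mapsto\varphi_\beta(z+ay+b)$.

Let $\mathcal G$ be the set of polynomials $g$ such that, for every real $a$, the map $z+ag(y)$ is a $C^\infty$ limit on compact sets of compositions of such maps. It is a vector space containing $1$ and $y$. If $g\in\mathcal G$ and $\beta=a/(\varphi_2L^2)$, then
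\[
\varphi_\beta\big(z+Lg(y)\big)-Lg(y)=z+a\,g(y)^2+O(1/L).
\]
So $\mathcal G$ is closed under squaring, hence under products, and contains all polynomials. Apply Lemma \ref{ops}(a) and (b).

\emph{Star.} Take $\Lambda>0$ as in Lemma \ref{ops}(c) for the given equation. Consider
\[
\dot y=-y+g_0(y)+\sum_{j=1}^{m-1}x_j+\theta'\mu,\qquad \dot x_j=(\Lambda+j)\big(-x_j+g_j(y)\big).
\]
Apply $p(D)=\prod_j(D+\Lambda+j)$ to the first equation. The polynomials $p(s)$ and $p(s)/(s+\Lambda+j)$ form a basis of the polynomials of degree less than $m$. So this system is equivalent to the given equation for suitable $g_j$ and $\theta'$.

Differentiating $\varphi(\alpha y+b)$ in $\alpha$ at $\alpha=0$ gives $y^l\varphi^{(l)}(b)$, and no derivative of $\varphi$ vanishes identically. As in \cite{LLPS}, we may therefore replace each $g_j$ by a close finite sum $\sum_la_{jl}\varphi(\alpha_{jl}y+b_{jl})$. Assign one satellite $x_{jl}$ to each term. For $j\ge1$ give it the decay rate $\Lambda+j$. Then $x_j=\sum_la_{jl}x_{jl}$ obeys the required equation, and the remaining satellite variables are covered by Lemma \ref{ops}(c). For $j=0$ make the satellites fast and use Lemma \ref{ops}(b).
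\end{proof}

\section{Proof of Theorems \ref{T1}, \ref{T2} and \ref{T3}}\label{sec:proof}

\subsection{Unavoidable configurations}

\begin{lemma}\label{Lgraph}
Let $k\ge2$. If $d(G,c)\ge k^{2k+1}$, then $G$ contains one of the configurations below. If $d^+(G,c)\ge k^k$, it contains {\bf C} or {\bf F}.

{\bf C.} Directed cycles $C_1,\dots,C_k$ with $c\in C_1\setminus C_2$. Consecutive cycles meet in a directed path, possibly a single node, and the other pairs are disjoint.

{\bf F.} A strongly connected set $S\ni c$, a path $P$ meeting $S$ only at its first node, and paths from $k$ distinct nodes of $P\setminus S$ to $S$. These paths form a forest directed towards $S$, and their interiors avoid $S\cup P$.

{\bf F$'$.} Configuration {\bf F} with all edges reversed.

{\bf S.} An out-tree and an in-tree, both rooted at $c$, with the same set of $k$ leaves.
\end{lemma}

\begin{proof}
Fix a nest. Growing trees one level at a time, we obtain an out-tree $T^+$ and an in-tree $T^-$ that span it and are rooted at $c$. In both trees the level never decreases as one moves away from the root.

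Suppose first that a path $P$ from $c$ has nondecreasing level with more than $k^k$ values. Split $P$ into \emph{blocks} of equal level. A \emph{route} is the path in $T^-$ from a node of $P$ to $c$. Its visits to $P$ cut it into segments. A segment joining different blocks is a \emph{jump}. Every jump goes to an earlier block.

Assume that the route from some node $b$ has at least $k$ jumps. Each of its segments that goes backwards along $P$ spans an interval of $P$. These intervals cover all edges of $P$ between $c$ and $b$. Choose a minimal covering subfamily. It contains every jump, because the route crosses each boundary between blocks only once. Order its intervals $[a_j,b_j]$ along $P$. Minimality gives
\[
a_1=c,\qquad a_j<a_{j+1}\le b_j<b_{j+1},\qquad b_j<a_{j+2}.
\]
The first $k$ intervals, each closed by its segment, form configuration C.

Assume instead that every route has fewer than $k$ jumps. Then every block is joined to the block of $c$ by fewer than $k$ successive jumps. There are more than $k^k\ge\sum_{j<k}(k-1)^j$ blocks, so some block receives jumps from $k$ distinct blocks. Let $i$ be its level. Take $S=V_i$, start $P$ at the last node of this block, and stop each of the $k$ jumps at its first node in $S$. This is configuration F, and the second assertion follows.

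Now let the depth be at least $k^{2k+1}$. If a path of $T^+$ meets more than $k^k$ levels, we are done. If a path of $T^-$ does, apply the argument to the reversed graph. This gives C or F$'$, since C is invariant under reversal.

Otherwise choose one node of each positive level. Label it by the numbers of levels met by its paths to the root in $T^+$ and in $T^-$. There are at most $k^{2k}$ labels, so $k$ of the chosen nodes share a label. None of them lies on the path of another in either tree. Their paths form configuration S.
\end{proof}

\subsection{Switching the network off}

Consider a network obtained by \eqref{conv}, and put $U_i=\beta_ix_i$. For $i\ne c$,
\[
\dot U_i=\lambda_i\Big(-U_i+\varphi\Big(\sum_j\hat w_{ij}U_j+\hat b_i\Big)\Big),\qquad
\hat w_{ij}=\frac{\beta_iw_{ij}}{\beta_j},\qquad \hat b_i=\beta_ib_i .
\]
Every network \eqref{net} can be written in these variables. The \emph{gain} of a cycle is the modulus of the product of the $\hat w_{ij}$ along it. It equals the same product for the $w_{ij}$, and so does not depend on the amplitudes.

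\begin{lemma}\label{Loff}
Given $N$ and $C$, there is $R$ with the following property. Let $T$ be an out-tree rooted at $c$, not necessarily spanning. Suppose that every simple cycle either has gain less than $1/R$, or meets $T\setminus\{c\}$ and has gain less than $C$. Suppose also that
\begin{equation}\label{dom}
|\hat w_{ip}|>R\Big(1+|\hat b_i|+\sum_{j\ne p}|\hat w_{ij}|\Big)\qquad\text{for every edge $(p,i)$ of }T .
\end{equation}
Then {\bf (i)} holds.
\end{lemma}

\begin{proof}
For $\xi\ge2$ we have $\limsup\lambda_cu_c\le1/2<\sigma(z_0)$. So there are constants $0<a<1<A$, depending only on $\sigma$ and $z_0$, such that every solution eventually satisfies $U_c\le-a$ and $|U_i|\le A$ for all $i$. We may also assume that $|\varphi(z)|\ge2a$ for $|z|\ge1$. Let $aR-A\ge1$.

We use \eqref{dom} inductively along $T$. For each $i\in T\setminus\{c\}$, the argument of $\varphi$ at $i$ eventually has modulus at least $aR-A$, with a sign that is the same for all solutions. Consequently $U_i$ eventually has this sign, and $|U_i|\ge a$.

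Let $m_i=\sup_{|z|\ge aR-A}\varphi'(z)$ for $i\in T\setminus\{c\}$, and $m_i=\sup\varphi'$ for the other nodes. Put $M_{ij}=m_i|\hat w_{ij}|$. The difference $\delta U$ of any two solutions eventually satisfies
\[
\frac{d^+}{dt}|\delta U_i|\le\lambda_i\Big(-|\delta U_i|+\sum_jM_{ij}|\delta U_j|\Big)\qquad\text{for all }i .
\]
By Assumption 2, all products of the $M_{ij}$ along simple cycles tend to zero uniformly as $R\to\infty$. So do the nonleading coefficients of the characteristic polynomial of $M$. For large $R$ its spectral radius is therefore less than $1$, and there is a positive vector $v$ with $Mv<v$. Then $\max_i|\delta U_i|/v_i$ decays exponentially. A rest point exists because a box is positively invariant. The estimate shows that it is stable and attracts all solutions.
\end{proof}

\subsection{Proof of Theorems \ref{T1} and \ref{T2}}

For Theorem \ref{T1}, take the target of Lemma \ref{Lmap}. Lemmas \ref{Lfan}--\ref{Lstar} give three circuits and a system \eqref{tri} that carry it. For Theorem \ref{T2}, take the target of Lemma \ref{Lflow}. Lemmas \ref{Lfan} and \ref{Lchain} give a fan circuit and a system \eqref{tri} that carry it. Their sizes depend only on the target.

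Apply Lemma \ref{Lgraph} with $k$ at least the number of nodes in each circuit and at least twice the number of units in \eqref{tri}. Discard the part of the configuration that is not needed. We must build a network on the rest that carries $\cU$ and satisfies the hypotheses of Lemma \ref{Loff}. A \emph{relay} is a fast linear node. Relays are always introduced by Lemma \ref{ops}(b).

\medskip
\emph{Configurations F and F$'$.} Place the nodes $1,2,\dots$ of the circuit, in order, at the marked nodes of $P$. Make the other nodes outside $S$ relays. Relays on $P$ copy their predecessor. In F, the forest adds its inputs, and its first edges bear the required weights. In F$'$, the forest distributes the signal of $S$, and its last edges bear the required weights.

It remains to make $S$ act as node $0$, which has an equation $\dot x=-\lambda x+I$. There is nothing to do if $S=\{c\}$. Otherwise take an irreducible stochastic matrix $(p_{vw})$ supported on the edges inside $S$, and set
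\[
\dot x_v=\kappa^{-1}\Big(\sum_wp_{vw}x_w-x_v\Big)-\lambda x_v+I_v,\qquad v\in S .
\]
Let $(\pi_v)$ be the stationary distribution, which is positive. The differences between the $x_v$ are fast and stable, and $x=\sum_v\pi_vx_v$ obeys $\dot x=-\lambda x+\sum_v\pi_vI_v$. Divide each input by the appropriate $\pi_v$, placing the bias and the term $\theta\mu$ at $c$. By Lemma \ref{ops}(b), the resulting circuit carries $\cU$.

\medskip
\emph{Configuration S.} Place the satellites $x_j$ at the leaves and the center $y$ at $c$. Make all other nodes relays. Give small positive weights to the edges of both trees that do not touch a leaf, so that the weight matrix between relays has spectral radius less than $1$. Give the edge leaving $x_j$ the weight $\kappa a_j$.

When the relays are in equilibrium, the parent of $x_j$ in the out-tree has the value $\alpha_jy+O(\kappa)$ with $\alpha_j>0$. The total input to $c$ is $\gamma y+\kappa\sum_j\gamma_ja_jx_j$, where $\gamma\ge0$ and $\gamma_j>0$. Multiply this input by $1/\kappa$ in the equation for $\dot y$, and add $\gamma/\kappa$ to the decay rate of $y$. For suitable $a_j$, and suitable weights on the edges entering the leaves, we recover the star circuit as $\kappa\to0$. Fix a small $\kappa$, and then make the relays sufficiently fast.

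\medskip
\emph{Amplitudes for F, F$'$ and S.} We now have a fixed circuit, so its gains are bounded by some $C$. This determines $R$. In this paragraph we consider only edges of nonzero weight. Let $T$ consist of the nodes reachable from $c$ by a path all of whose nodes, except possibly the last, are linear.

Every cycle meets $T\setminus\{c\}$. In F and F$'$ it meets $S\subset T$, and if it passes through $c$, its next node lies in $T$. In S it contains an edge of the out-tree, whose end lies in $T\setminus\{c\}$.

List the linear nodes of $T$, starting with $c$, so that each later one has an earlier in-neighbour. Define the parent of $i\in T\setminus\{c\}$ to be its first in-neighbour in this list. Give small amplitudes to the linear nodes outside $T$. Then do the same for the nodes of the list, from last to first. When $\beta_p$ is chosen, the amplitudes of every child $i$ of $p$, and of all other in-neighbours of $i$, are already fixed. A sufficiently small $|\beta_p|$ therefore gives \eqref{dom}, and it preserves $\cU$ by Lemma \ref{ops}(a).

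\medskip
\emph{Configuration C.} Here a cycle can be separated from $c$ by nonlinear nodes, so the amplitudes must be chosen during the construction.

Let $b_0=c$, and let $b_j$ be the last node of the path $C_j\cap C_{j+1}$. Let $P$ run from each $b_{j-1}$ along $C_j$ to $b_j$. The cycle $C_{j+1}$ supplies a return path from $b_{j+1}$. For $j\ge1$ this path ends on $P$ after $b_{j-1}$ and not later than $b_j$. For $j=0$ it ends at $c$. So the nodes other than the $b_j$ split into disjoint groups of relays. The group of $b_j$ delivers to it any prescribed combination of the values at $b_{j-1}$ and $b_{j+1}$.

Each unit of \eqref{tri} will occupy two consecutive nodes $b_j$. Write the unit as
\[
\dot x=g_0+g_1x+g_2x^2+I_-+I_+,\qquad g_2\ne0 .
\]
Replace it by a linear node $v$ followed by a node $w$ of amplitude $\beta=2\kappa g_2/\varphi_2$:
\begin{equation}\label{pair}
\kappa\dot v=-v+w+2\kappa I_-,\qquad
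\kappa\dot w=-w+\varphi_\beta\big(v+2\kappa(g_0+g_1v+I_+)\big).
\end{equation}
The left neighbour reads $v$ and the right neighbour reads $w$. With $x=(v+w)/2$ and $z=v-w$,
\[
\dot x=g_0+g_1v+g_2v^2+I_-+I_++O(\kappa),\qquad \kappa\dot z=-2z+O(\kappa).
\]
So Lemma \ref{ops}(b) applies. For small values of the parameters $\kappa$, all cycles have gain less than $2$. Take $R$ for $C=2$, and let $T=P$.

Treat the units one at a time, from the last to the first. For each unit do the following, in this order.
\begin{enumerate}
\item Make the replacement \eqref{pair}. This fixes the amplitude of $w$, which may be taken arbitrarily small.
\item Insert the relay groups of $v$ and $w$.
\item Give small amplitudes to those relays in the two groups that lie off $P$.
\item Give small amplitudes to the new linear nodes on $P$, moving backwards along $P$.
\end{enumerate}
Every step preserves $\cU$. Let $(p,i)$ be an edge of $P$. Its weight $w_{ip}$ is nonzero. This weight, the bias and amplitude of $i$, and the weight and amplitude of the only other possible in-neighbour of $i$ are all fixed before $\beta_p$. So each amplitude on $P$ can be taken small enough to give \eqref{dom}. The only simple cycles are the $C_j$, and each of them meets $P\setminus\{c\}$.

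\medskip
\emph{End of the proof.} In every case $\beta_c$ is chosen last, and we may assume that $\rho<1$ in \eqref{conv}. Leave the unused nodes of $G$ uncoupled, with large decay rates. By Lemma \ref{ops}(c), the network on $G$ carries $\cU$, which gives (ii) or (ii$'$). Lemma \ref{Loff} gives (i).

Finally, Lemma \ref{ops}(a) and the strict inequalities in Lemma \ref{Loff} are stable under small changes of all parameters. A cycle through an edge whose weight was zero acquires only a small gain. So the conclusions hold on an open set of parameters. \qed

\subsection{Proof of Theorem \ref{T3}}

At a rest point, the Jacobian matrix of \eqref{net} has the constant diagonal entries $-\xi_i\lambda_i$. Its characteristic polynomial is a linear combination of the products $\prod_{i\notin\mathcal C}(s+\xi_i\lambda_i)$, where $\mathcal C$ runs over unions of disjoint cycles. So the characteristic polynomials of all rest points of one network lie in a space of dimension at most $2^p$.

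Let $m=2^p+1$ and let $M$ be the $m$-sphere. Choose $Q$ with one rest point for each subset $I\subset\{1,\dots,m\}$, having the eigenvalues $j+\frac12$ for $j\in I$ and $-j$ for $j\notin I$. These eigenvalues are real and simple.

Suppose that (ii$'$) holds with small $\epsilon$. Then the network has corresponding rest points. Their positive eigenvalues are close to $\gamma(j+\frac12)$, $j\in I$, for a common $\gamma>0$. All their other eigenvalues have negative real parts. The sign of the characteristic polynomial at $s=\gamma j$ is therefore $(-1)^{\#\{i\in I:\,i\ge j\}}$.

As $I$ varies, all $2^m$ sign patterns occur at the points $\gamma,2\gamma,\dots,m\gamma$. A linear subspace of $\R^m$ that meets every open orthant is the whole space. Hence $m\le2^p$, a contradiction. \qed

\section{Algorithm of construction of a switchable network}

The proofs give a construction in four steps.

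\emph{Step 1.} Encode the prescribed dynamics in an equation \eqref{lien} or \eqref{scalar}, by Lemma \ref{Lmap} or Lemma \ref{Lflow}.

\emph{Step 2.} Build the circuits and the tridiagonal system of Section \ref{sec:circ}. Their sizes determine the required depth. Up to this point nothing depends on the graph.

\emph{Step 3.} Find a configuration of Lemma \ref{Lgraph} from the two trees of a nest at the chosen controller.

\emph{Step 4.} Place the corresponding system on it, choose the relay speeds and amplitudes in the order given in Section \ref{sec:proof}, and recover $(W,h,\lambda)$ from \eqref{conv}.

We give no bounds for the depth or for the small parameters. The time scales and weights range over many orders of magnitude, so this procedure is not intended as a numerical method.

\section{Conclusion and discussion}

For the model \eqref{net}, the possibility of arbitrary dynamics under the control of one node does not single out centralized architectures. For reciprocal graphs and return maps the answer is complete: every sufficiently large connected graph works, with any node as the controller. For strongly connected digraphs, \eqref{diam} leaves only those with an edge whose shortest cycle visits a fixed fraction of the nodes. Bounded degree is no obstacle, even to the realization of all vector fields.

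This changes the question one should ask about hubs. In \cite{VMR} the invariant manifold attracts all trajectories, and the construction needs only two time scales. Our manifolds attract only a neighbourhood, and our open sets of parameters may be very small. Any advantage of centralization must be sought in such global or quantitative properties.

Two qualitative questions remain open. We do not know whether Theorem \ref{T2} holds when $d(G,c)$ is large and $d^+(G,c)$ is bounded, as for a star. We also do not know whether Theorem \ref{T1} holds for a long ring with one additional edge, although Theorem \ref{T3} shows that Theorem \ref{T2} fails there.

\end{document}
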